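# Fronts, Bands and Bounded Exercise Regions in Optimal Multiple Stopping with Negative Discount Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$ perpetual calls on an exponential Lévy price, separated by i.i.d. refraction times $\delta$. The discount rate $\alpha$ is negative and the Laplace exponent satisfies $r:=\psi(1)-\alpha>0$. We assume that $\psi(\theta)=\alpha$ has two roots larger than one, so that the value is finite. We exhibit three regimes for the exercise region as $k\to\infty$, selected by the law of $\delta$.

If $\delta$ has decreasing hazard rate and $\mathbb E e^{r\delta}<\infty$, the region is an interval up to boundary layers. Its upper end in log-price is $ck+\frac{3}{2\lambda}\log k+O(1)$, with explicit $c$ and $\lambda$. The same holds in the Black–Scholes model with a short constant refraction time. If the hazard rate decreases to a limit below $r$, the exercise prices stay bounded. In the Black–Scholes model with a long constant refraction time, the region lies in narrow, nearly equally spaced bands. Its number of components then grows at least linearly in $k$, and its upper end moves at a speed strictly larger than $c$.

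**Key words:** optimal multiple stopping; negative discount rate; refraction times; Lévy processes; Bramson correction; disconnected exercise region

## 1 Introduction

We consider the holder of $k$ perpetual calls on an asset with price $e^{X}$, where $X$ is a Lévy process with Laplace exponent $\psi$. Each exercise is followed by a refraction period, and these periods are independent copies of a positive random variable $\delta$. The discount rate $\alpha$ is negative, as it is for a stock loan whose loan rate exceeds the riskless rate [22].

Leung, Yamazaki and Zhang [16] solve this problem for phase-type upward jumps when $\psi(1)<\alpha$, and in a boundary case. The exercise region is then a half-line for every $k$, and the law of $\delta$ only moves its endpoint. They note that disconnected regions cannot be excluded a priori, and they examine the influence of $\delta$ numerically. Under ordinary discounting, threshold rules are also established by Carmona and Touzi [8] and by Long and Zhang [17]. For finite maturities, see [2, 12].

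The complementary case $\psi(1)>\alpha$ arises when the collateral is costly to store, as in a gold loan. A single call is then exercised only on a bounded interval of prices, as shown by Battauz, De Donno and Sbuelz [3]. De Donno, Palmowski and Tumilewicz [13] extend this analysis to spectrally one-sided Lévy processes and study a fixed number of refracted rights. We know of no earlier description of the exercise region in this case as the number of rights grows.

We show that the law of $\delta$ now changes the shape of the solution. Assume that $\psi(\theta)=\alpha$ has two roots larger than one. Put $r=\psi(1)-\alpha$, and let $u_k$ be the highest log-price at which a holder of $k$ rights exercises. Theorems 3.1 and 3.2 give the following.

* **A general bound.** If $\mathbb E e^{r\delta}<\infty$, then $u_k\ge ck+\frac3{2\lambda}\log k-O(1)$, with $c,\lambda$ given by (2.2).
* **Fronts.** If in addition $\delta$ has decreasing hazard rate, this bound is attained up to $O(1)$. Apart from layers of bounded width at its two ends, the exercise region has no gaps. No structure is imposed on the jumps of $X$. The same holds in the Black–Scholes model with a small constant $\delta$.
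* **Bounded regions.** If the hazard rate decreases to a limit smaller than $r$, then $\sup_k u_k<\infty$.
* **Bands.** In the Black–Scholes model with a large constant $\delta$, exercise occurs only in bands of bounded width, separated by gaps of order $\delta$. We find their spacing up to $O(1)$ and the speed of $u_k$ up to $O(\log\delta)$. This speed exceeds $c$.

The term $\frac3{2\lambda}\log k$ is the correction found by Bramson [6] for branching Brownian motion; see [1] for branching random walks. Here the number of rights plays the role of time, and $r$ that of the branching rate. Our barriers adapt the comparison with the Dirichlet heat equation due to Hamel, Nolen, Roquejoffre and Ryzhik [15]. For nonlocal and free boundary versions of Bramson's theorem, see [14] and [4]. Those theorems do not apply here, because the holder may wait between exercises. The last two regimes show that waiting can stop the front or change its speed.

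We also solve the problem with unlimited rights in the front regime. For exponential $\delta$, Christensen and Lempa [11] reduce it to single stopping. We extend their reduction by subordination and use the idea of Mordecki's formula [18].

Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Problem Formulation and General Properties

Let $X$ be a Lévy process with its usual augmented filtration, and let $\psi(\theta)=\log\mathbb E e^{\theta X_1}$ be finite for $0\le\theta<\beta_0$. Let $\delta\in(0,\infty)$ be independent of $X$, with tail $\bar F(t)=\mathbb P(\delta>t)$. Fix $K>0$. We use the standard recursive form of the problem [10, 16]: $v^{(0)}=0$ and
$$
\phi^{(k)}(x)=(e^x-K)^++\mathbb E_x\big[e^{-\alpha\delta}v^{(k-1)}(X_\delta)\big],\qquad
v^{(k)}(x)=\sup_\tau\mathbb E_x\big[e^{-\alpha\tau}\phi^{(k)}(X_\tau);\tau<\infty\big].\tag{2.1}
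$$
The exercise region and its upper end are
$$\mathcal S_k=\{v^{(k)}=\phi^{(k)}\},\qquad u_k=\sup\mathcal S_k.$$

**Assumption 2.1.** The function $\kappa(p)=\psi(1+p)-\alpha$ satisfies $r:=\kappa(0)>0$ and has two roots $0<p_-<p_+<\beta_0-1$.

This assumption stands throughout. It implies that $\alpha<0$, that $\kappa$ is strictly convex, and that $-X$ is not a subordinator. Define
$$
m(p)=\mathbb E e^{\kappa(p)\delta},\qquad c=\max_{p_-\le p\le p_+}\frac{-\log m(p)}{p}>0,\qquad b_k=ck+\frac{3}{2\lambda}\log k,\tag{2.2}
$$
where $\lambda\in(p_-,p_+)$ is the maximizer. It is unique because $\log m$ is strictly convex. Put $q=-\kappa(\lambda)>0$.

Let $\mathbb P^\theta$ be the Esscher transform, with density process $e^{\theta(X_t-X_0)-\psi(\theta)t}$. Set
$$
P_tf(x)=e^{rt}\mathbb E^1_xf(X_t),\quad P=\mathbb E P_\delta,\quad G=\int_0^\infty P_t\,dt,\quad Rf(x)=\sup_\tau\mathbb E^1_x[e^{r\tau}f(X_\tau);\tau<\infty].
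$$
With $V_k(x)=e^{-x}v^{(k)}(x)$ and $g(x)=(1-Ke^{-x})^+$, recursion (2.1) becomes
$$V_k=R(g+PV_{k-1}).\tag{2.3}$$

Call $f\ge0$ *excessive* if $Rf\le f$. Examples are $e^{px}$ for $p\in[p_-,p_+]$, and $G\rho$ for $\rho\ge0$. Sums and convolution with positive measures preserve this property.

For a closed set $S$ with entrance time $\tau_S$, say that $f$ is *carried by* $S$ if
$$f(x)=\mathbb E^1_x[e^{r\tau_S}f(X_{\tau_S});\tau_S<\infty]\quad\text{for all }x.$$
An excessive function that dominates such an $f$ on $S$ dominates it everywhere. We refer to this as *domination*.

Let $\mathcal C$ be the set of continuous $f\ge0$ with $e^{-\lambda x}f(x)\to0$ as $|x|\to\infty$, and use the norm $\sup_x e^{-\lambda x}|f(x)|$. Under $\mathbb P^{1+\lambda}$, computing $Rf$ is a stopping problem with discount rate $q>0$ and a continuous reward vanishing at infinity. The standard theory [19] therefore applies. The function $Rf$ lies in $\mathcal C$ and is excessive. For every closed $S\supset\{Rf=f\}$, it is carried by $S$, and $e^{rt}Rf(X_t)$ is a $\mathbb P^1$-martingale up to $\tau_S$.

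The operator $R$ is nonexpansive, and $P$ has norm $m(\lambda)<1$. Hence $V_k$ converges in $\mathcal C$ to the unique solution of $V_\infty=R(g+PV_\infty)$. Write
$$\mathcal S_\infty=\{V_\infty=g+PV_\infty\},\qquad\Delta_k=V_k-V_{k-1},\qquad\Gamma_k=V_\infty-V_k=\sum_{j>k}\Delta_j.$$
The next lemma is a version of the supermartingale argument of [8, 16] that does not presuppose the shape of $\mathcal S_k$.

**Lemma 2.1.**

(a) $\emptyset\ne\mathcal S_1\subset\mathcal S_2\subset\dots\subset\mathcal S_\infty$.

(b) The functions $\Delta_k$ and $\Gamma_k$ are excessive, $\Delta_k$ is carried by $\mathcal S_k$, and $\Delta_k\le1$ on $\mathcal S_k$.

(c) For $k\ge2$ we have $\Delta_k\le P\Delta_{k-1}\le\Delta_{k-1}$, and $\Delta_k=P\Delta_{k-1}$ on $\mathcal S_{k-1}$.

In particular, $\Delta_k\le\min(1,P\Delta_{k-1})$ on $\mathcal S_k$, where $P$ has total mass $\mathbb E e^{r\delta}>1$. This is the link with Fisher–KPP recursions.

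## 3 Analytical Results

Below, $C$ and $\gamma$ denote large and small positive constants, independent of $k$ and $x$.

### 3.1 Bounds for General Refraction Times

**Lemma 3.1.** There are $A\ge2$, $k_0$, and nonnegative functions $\overline f_k,\underline f_k$ for $k\ge k_0$, with the following properties. Here $z=b_k-x$, and statements involving $k-1$ are for $k>k_0$.

(a) We have $\overline f_k(x)\le(A-1)e^{-p_-z}$, with equality for $z\le0$. For $z\ge0$,
$$P\overline f_{k-1}(x)\le\overline f_k(x),\qquad\gamma(1+z)^{-4}e^{-\lambda z}\le\overline f_k(x)\le(A+z)e^{-\lambda z}.$$

(b) We have $\underline f_k\le\min(C,P\underline f_{k-1})$, and $\underline f_k$ vanishes unless $0\le z\le C\sqrt{k\log k}$. Moreover, $\underline f_k(b_k-z)\to(z-A)^+e^{-\lambda z}$ locally uniformly.

**Proposition 3.1.** For all $k\ge1$ and $z\in\mathbb R$,
$$\Delta_k(b_k-z)\le\Gamma_{k-1}(b_k-z)\le C\min\{(1+z^+)e^{-\lambda z},\,e^{-p_-z}\}.\tag{3.1}$$
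If $\mathbb E e^{r\delta}<\infty$, then $u_k\ge b_k-C$.

### 3.2 The Problem with Unlimited Rights

**Definition 3.1.** The unlimited problem is *regular* if the following hold.

(a) $\mathbb E e^{r\delta}<\infty$, and the convolution kernel of $P$ is absolutely continuous with respect to that of $G$.

(b) $\mathcal S_\infty=[\ell,\infty)$ for some $\ell\in\mathbb R$, and $V_\infty=G\mu$ for a bounded function $\mu\ge0$. This function vanishes on $(-\infty,\ell)$ and is bounded away from zero on $[\ell+\varepsilon,\infty)$ for each $\varepsilon>0$.

We say that $\delta$ has *decreasing hazard rate* if $\log\bar F$ is convex. Its limiting hazard rate is $-\lim_{t\to\infty}t^{-1}\log\bar F(t)$. Examples are exponential laws, their mixtures, and gamma laws with shape at most one. By a theorem of Brown [7], such a law has a concave renewal function.

**Proposition 3.2.** The unlimited problem is regular in each of the following cases:

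(i) $\delta$ has a concave renewal function and $\mathbb E e^{r\delta}<\infty$;

(ii) $X$ is a Brownian motion with drift and $\delta$ is a sufficiently small constant.

**Proposition 3.3.** If $\delta$ has decreasing hazard rate with limit smaller than $r$, then $\mathcal S_\infty$ is bounded above.

### 3.3 The Front

**Proposition 3.4.** If the unlimited problem is regular, there is a constant $C$ such that, for each $\varepsilon>0$ and all sufficiently large $k$,
$$[\ell+\varepsilon,\,b_k-C]\subset\mathcal S_k\subset[\ell,\,b_k+C].\tag{3.2}$$

Combining Propositions 3.1–3.4 gives the first main result.

**Theorem 3.1.** Let Assumption 2.1 hold.

(i) If $\mathbb E e^{r\delta}<\infty$, then $u_k\ge ck+\frac3{2\lambda}\log k-C$.

(ii) Suppose that $\mathbb E e^{r\delta}<\infty$ and $\delta$ has a concave renewal function, for instance because it has decreasing hazard rate. Alternatively, suppose that $X$ is a Brownian motion with drift and $\delta$ is a sufficiently small constant. Then (3.2) holds, and in particular
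$$u_k=ck+\frac{3}{2\lambda}\log k+O(1).$$

(iii) If $\delta$ has decreasing hazard rate with limit smaller than $r$, then $\sup_ku_k<\infty$.

### 3.4 Long Constant Refraction Times

Let $X$ be a Brownian motion with drift and volatility $\sigma$, and let $\delta$ be constant. Then $\kappa(p)=\frac12\sigma^2p^2-wp+r$ with $w=-\psi'(1)$, and Assumption 2.1 reads $r>0$, $w>\sigma\sqrt{2r}$. Put
$$w_\pm=w\pm\sigma\sqrt{2r},\qquad\nu=\sqrt{w_+w_-},\qquad\bar q=\frac{\nu^2}{2\sigma^2}.$$
Then $p_\pm=(w\pm\nu)/\sigma^2$, $\lambda=\sqrt{2r}/\sigma$ and $c=w_-\delta$. Define $\hat w\in(w_-,w_+)$ by
$$\frac1{\hat w}=\frac1{w_+}+\frac{p_-}{\bar q}=\frac1{w_-}-2\Big(\frac1\nu-\frac1{w_+}\Big).\tag{3.3}$$

**Theorem 3.2.** In this model, under Assumption 2.1, there are $\delta_0$ and $C$ such that the following hold for every constant $\delta\ge\delta_0$.

(i) There are points $\log K=y_1<y_2<\cdots$ with
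$$\Big|y_{n+1}-y_n-w_+\delta+\frac{\log\delta}{2\lambda}\Big|\le C,$$
such that $\mathcal S_\infty$ is contained in the union of the disjoint intervals $[y_n,y_n+C]$ and meets each of them.

(ii) The number of connected components of $\mathcal S_k$ is at least a positive multiple of $k$.

(iii) The upper end satisfies
$$c<\hat w\delta-C\log\delta\le\liminf_{k\to\infty}\frac{u_k}k\le\limsup_{k\to\infty}\frac{u_k}k\le\hat w\delta+C\log\delta.$$

Thus the conclusion of Theorem 3.1(ii) does not follow from $\mathbb E e^{r\delta}<\infty$ alone.

## 4 Numerical Examples

Let $\delta$ be exponential with rate $h$, and let $X$ be any Lévy process satisfying Assumption 2.1. Theorem 3.1 gives
$$\lim_{k\to\infty}\frac{u_k}k=\begin{cases}\displaystyle\max_{p_-\le p\le p_+}\frac1p\log\Big(1-\frac{\kappa(p)}h\Big),&h>r,\\[2mm]0,&h<r.\end{cases}$$
The speed increases with the mean refraction time until that mean reaches $1/r$, and is zero beyond it.

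Next, take the gold loan parameters quoted in [13]: volatility $21.4\%$, riskless rate $8\%$, loan rate $17\%$ and storage cost $2\%$. In the Black–Scholes model these give $\alpha=-0.09$, $r=0.02$ and
$$w_-\approx0.0043,\qquad\hat w\approx0.0065,\qquad w_+\approx0.0899.$$
For a small constant refraction time, $u_k=w_-\delta k+1.605\log k+O(1)$. The logarithmic term therefore multiplies the highest exercise price by $k^{1.605}$.

## 5 Conclusions

Under Assumption 2.1, the refraction law can produce a front with Bramson's correction, a bounded range of exercise prices, or a sequence of bands. The first two regimes occur for every Lévy process satisfying the assumption. The third is proved for the Black–Scholes model.

These cases are not a complete classification. For Erlang refraction times of shape at least two with $\mathbb E e^{r\delta}<\infty$, and for constant times of intermediate length, we have only the lower bound. We also leave open whether $u_k-b_k$ converges in Theorem 3.1(ii), and whether the boundary layers in (3.2) can contain gaps.

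## A Appendix

### A.1 Proof of Lemma 2.1

Let $f,h\in\mathcal C$ with $h$ excessive. Put $d=R(f+h)-Rf$ and $S=\{Rf=f\}$. Since $Rf+h$ is an excessive majorant of $f+h$, we have $0\le d\le h$. On $S$ this forces $R(f+h)=f+h$ and $d=h$. In particular, both $Rf$ and $R(f+h)$ are carried by $\{R(f+h)=f+h\}$, and so is $d$.

Up to $\tau_S$, the process $e^{rt}d(X_t)$ is a supermartingale minus a martingale. On $\{\tau_S\le t\}$,
$$d(X_{\tau_S})=h(X_{\tau_S})\ge P_{t-\tau_S}h(X_{\tau_S})\ge P_{t-\tau_S}d(X_{\tau_S}).$$
Hence $P_td\le d$. As $d$ is continuous, it is excessive.

Apply this inductively with $f=g+PV_{k-2}$ and $h=P\Delta_{k-1}$, starting from $\Delta_1=Rg$. This gives (c), the inclusions $\mathcal S_{k-1}\subset\mathcal S_k$, and the fact that $\Delta_k$ is excessive and carried by $\mathcal S_k$. Summing shows that $\Gamma_k$ is excessive. The choice $f=g+PV_{k-1}$, $h=P\Gamma_{k-1}$ then gives $\mathcal S_k\subset\mathcal S_\infty$.

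On $\mathcal S_k$ we have $\Delta_k=g+PV_{k-1}-V_{k-1}\le g\le1$. Finally, $\mathcal S_1\neq\emptyset$ because it carries $V_1\not\equiv0$. ∎

### A.2 Proof of Lemma 3.1

**Step 1: the moving frame.** Since $m(\lambda)=e^{-\lambda c}$, there is a random variable $\zeta$ such that
$$Pf(x)=\mathbb E[e^{\lambda\zeta}f(x-c-\zeta)].$$
It satisfies $\mathbb E e^{(\lambda-p)\zeta}=e^{pc}m(p)$. On $[p_-,p_+]$, this function has a strict minimum at $p=\lambda$. So $\zeta$ has mean zero, variance $s^2>0$ and two-sided exponential moments.

Put $\epsilon_k=b_k-b_{k-1}-c$, which is positive, decreasing and $O(1/k)$. If $f_k(x)=e^{\lambda(x-ck)}F_k(z)=k^{3/2}e^{-\lambda z}F_k(z)$, then
$$f_k(x)-Pf_{k-1}(x)=e^{\lambda(x-ck)}\mathcal NF_k(z),\qquad\mathcal NF_k(z):=F_k(z)-\mathbb EF_{k-1}(z+\zeta-\epsilon_k).$$

**Step 2: three profiles.** Write $\eta=z/(s\sqrt k)$ and $\Psi(\eta)=(1+\eta^2)^{-2}$. Suppose that $|h^{(j)}(\eta)|\le C(1+|\eta|)^{-4-j}$ for $0\le j\le3$. Then, uniformly in $z$,
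$$\mathcal N[k^{-\vartheta}h(\eta)]=-k^{-\vartheta-1}\mathcal L_\vartheta h(\eta)+O(k^{-\vartheta-3/2}\Psi(\eta)),\qquad\mathcal L_\vartheta h=\tfrac12h''+\tfrac12\eta h'+\vartheta h.\tag{A.1}$$
To see this, expand to first order in $k$ and to second order in $z$. The shift $\epsilon_k$ contributes $O(k^{-\vartheta-3/2}\Psi)$. So does the third-order remainder in $z$, because $\Psi(\eta+u)\le4(1+u^2)^2\Psi(\eta)$ and $\mathbb E|\zeta|^7<\infty$. The other remainders are $O(k^{-\vartheta-2}\Psi)$.

For $h_0(\eta)=\eta e^{-\eta^2/2}$, direct computation gives
$$\mathcal L_1h_0=0,\qquad\mathcal L_{3/2}h_0=\tfrac12h_0,\qquad\mathcal L_{3/2}\Psi=\Big(\frac{12\eta^2}{(1+\eta^2)^2}-\frac12\Big)\Psi.$$
For $\eta\ge0$, the last bracket exceeds $-\frac14$ only within a compact subset of $(0,\infty)$, where $h_0$ is bounded below. So we can fix $B>0$ with $-\mathcal L_{3/2}(\Psi-Bh_0)\ge\Psi/4$ on $[0,\infty)$.

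Let $\beta=p_+-\lambda$, $a=\lambda-p_-$ and $\gamma_0=\mathbb E e^{-\beta\zeta}-1>0$. Define
$$Y_k=sk^{-1}h_0(\eta),\qquad Z_k=k^{-3/2}(\Psi-Bh_0)(\eta),\qquad T_k=k^{-3/2}e^{-\beta z}.$$
For $z\ge0$ and large $k$, (A.1) and a direct computation for $T_k$ give
$$|\mathcal NY_k|\le C_1k^{-5/2}\Psi,\qquad\mathcal NZ_k\ge\tfrac15k^{-5/2}\Psi,\qquad\mathcal NT_k\le-\gamma_0T_k.\tag{A.2}$$

We now fix constants in the following order. First choose $L$ with
$$2^{3/2}(1+2/\beta)\,\mathbb E[e^{-\beta(\zeta-\epsilon_2)};\zeta-\epsilon_2<-L]\le\gamma_0.$$
Next choose $A\ge5C_1$ large, as specified in Step 3. Finally choose $k_0$ large, so that in particular $2A\max(1,B)\le s\sqrt{k_0}$.

**Step 3: the upper barrier.** Let $F_k=Y_k+AZ_k-T_k$, that is,
$$k^{3/2}F_k(z)=\Big(1-\frac{AB}{s\sqrt k}\Big)ze^{-\eta^2/2}+A\Psi(\eta)-e^{-\beta z}.$$
Set $\overline F_k=F_k$ for $z\ge0$, and $\overline F_k=k^{-3/2}(A-1)e^{az}$ for $z<0$. For $A$ large and $z\ge0$,
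$$\Psi(z/s)\le k^{3/2}F_k(z)\le A+z-e^{-\beta z}\le(A-1)e^{az}.$$
For $z<0$ we have $A\Psi(\eta)\ge A-|z|$, and therefore
$$k^{3/2}(\overline F_k-F_k)(z)\le(A-1)(e^{az}-1)+2|z|+e^{-\beta z}-1.$$
The right side is convex on $(-\infty,0]$ and vanishes at $0$. For $A$ large it is negative at $-L$, hence nonpositive on $[-L,0]$. It follows that, for all $z$,
$$\overline F_k-F_k\le(1+2/\beta)T_k\mathbf 1_{\{z<-L\}}.$$
By the choice of $L$ and (A.2), $\mathcal N\overline F_k\ge\mathcal NF_k-\gamma_0T_k\ge0$ for $z\ge0$. Thus $\overline f_k=k^{3/2}e^{-\lambda z}\overline F_k$ satisfies (a).

**Step 4: the lower barrier.** Let $\underline F_k=Y_k-AZ_k$, so that
$$k^{3/2}\underline F_k(z)=\Big(1+\frac{AB}{s\sqrt k}\Big)ze^{-\eta^2/2}-A\Psi(\eta).$$
This is negative for $z\le0$ and for $\eta>C\sqrt{\log k}$, and it is at most $2z^+$. By (A.2), $\mathcal N\underline F_k\le0$ for $z\ge0$. Hence the positive parts satisfy $\mathcal N(\underline F_k^+)\le0$ everywhere. Thus $\underline f_k=k^{3/2}e^{-\lambda z}\underline F_k^+$ satisfies (b). ∎

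### A.3 Proof of Proposition 3.1

Since $e^{p_\pm x}$ are excessive, $\Delta_{k_0}\le V_1\le C\min(e^{p_-x},e^{p_+x})$. So $\Delta_{k_0}\le M\overline f_{k_0}$ for some $M\ge1$.

Suppose that $\Delta_{k-1}\le M\overline f_{k-1}$. For $z\ge0$ we obtain $\Delta_k\le P\Delta_{k-1}\le M\overline f_k$. At points of $\mathcal S_k$ with $z<0$ we have $\Delta_k\le1$. Hence $\Delta_k\le M(A-1)e^{-p_-z}$ on $\mathcal S_k$, and by domination everywhere. This proves $\Delta_k\le M\overline f_k$. Summing these bounds over $j\ge k$, with $b_j-b_k\ge c(j-k)$, gives (3.1). The finitely many $k<k_0$ are absorbed in $C$.

Now assume $\mathbb E e^{r\delta}<\infty$ and $k\ge2$. Put $D_t=V_{k-1}-P_tV_{k-1}$, which is nonnegative and nondecreasing in $t$. On $\mathcal S_{k-1}$ we have $\mathbb ED_\delta=g-P\Delta_{k-1}\le1$. Fix $t_0>0$ with $\bar F(t_0)>0$. Then $D_{t_0}\le1/\bar F(t_0)$ on $\mathcal S_{k-1}$. With $\tau=\tau_{\mathcal S_{k-1}}$, the martingale property gives
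$$D_{t_0}(y)=\mathbb E^1_y[e^{r\tau}D_{t_0-\tau}(X_\tau);\tau<t_0]\le C\,\mathbb P^1_y(\tau<t_0).$$
Since $D_{nt_0}=\sum_{j<n}P_{jt_0}D_{t_0}$ and $\mathcal S_{k-1}\subset(-\infty,u_k]$,
$$(I-P)V_{k-1}(x)\le C\sum_{j\ge0}\bar F(jt_0)e^{rjt_0}\,\mathbb P^1\Big(\inf_{t\le(j+1)t_0}X_t\le u_k-x\Big).$$
The weights are summable. So there is $L$, independent of $k$, such that the right side is at most $\frac14$ whenever $x\ge u_k+L$. By (3.1), we may also assume that $\Delta_k(b_k-L)\le\frac14$.

If $u_k\le b_k-2L$, then at $x=b_k-L$,
$$g\le V_k-PV_{k-1}=\Delta_k+(I-P)V_{k-1}\le\tfrac12.$$
This is false for large $k$. ∎

### A.4 Proof of Proposition 3.2

We begin with a verification argument. Suppose that $\mu\ge0$ is bounded and vanishes on $(-\infty,\ell)$. Suppose also that
$$D:=(I-P)G\mu=\int_0^\infty\bar F(t)P_t\mu\,dt$$
is continuous and satisfies $D\ge g$, with equality exactly on $[\ell,\infty)$.

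For each $p\in(p_-,p_+)$ we have $G\mu\le C_pe^{px}$. Hence $D\in\mathcal C$ and $G\mu=\sum_nP^nD\in\mathcal C$. The function $G\mu$ is an excessive majorant of $g+PG\mu$. It equals that function on $[\ell,\infty)$ and is carried by this set. Therefore $G\mu=R(g+PG\mu)$, so $V_\infty=G\mu$ and $\mathcal S_\infty=[\ell,\infty)$. It remains to construct $\mu$.

**Case (i).** The renewal measure of $\delta$ has a nonincreasing density $u$ on $(0,\infty)$. In particular $\delta$ has a density, which gives Definition 3.1(a). With $N=-du$, for $z>0$,
$$\Theta(z):=\Big(\int_0^\infty e^{-zt}\bar F(t)\,dt\Big)^{-1}=\frac z{1-\mathbb E e^{-z\delta}}=z+u(\infty)+\int_0^\infty(1-e^{-zt})N(dt).$$
The left side is analytic along $(-r,\infty)$. The Laplace transform of a positive measure is singular at its abscissa of convergence [21, Ch. II, Thm. 5b]. So the last representation holds for $z>-r$, and by monotone convergence at $z=-r$. Consequently
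$$\Theta(z-r)=\Theta(-r)+z+\int_0^\infty(1-e^{-zt})e^{rt}N(dt),\qquad\Theta(-r)>0.$$

Let $T$ be independent of $X$ with density $\Theta(-r)e^{rt}\bar F(t)$. Its Laplace transform is $\Theta(-r)/\Theta(z-r)$, so $T$ is distributed as a subordinator at an independent exponential time. By subordination, $X_T$ under $\mathbb P^1$ is distributed as a Lévy process at an independent exponential time.

By the Wiener–Hopf factorization [5, Ch. VI], $X_T\overset d=M-M'$, where $M,M'\ge0$ are independent. Each is distributed as a subordinator at an independent exponential time of rate one. (In the compound Poisson case they are geometric sums of ladder heights, which are also of this form.) The support of $M$ contains $0$, and it is unbounded because $\mathbb P^1(X_T>0)>0$.

Let $d$ and $\Lambda$ be the drift and Lévy measure of the subordinator associated with $M'$. Put
$$\ell=\log K-\log\mathbb E e^{-M},\qquad h(x)=(1-e^{\ell-x})^+,$$
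$$\mu(x)=\Theta(-r)\Big(h(x)+d\,h'(x-)+\int_0^\infty\big(h(x)-h(x-y)\big)\Lambda(dy)\Big).$$
Since $h$ is bounded, Lipschitz and nondecreasing, $\mu$ is bounded and $\mu\ge\Theta(-r)h$. It vanishes on $(-\infty,\ell)$.

Dynkin's formula for the subordinator gives $\mathbb E\mu(x-M')=\Theta(-r)h(x)$. Therefore
$$D(x)=\frac{\mathbb E^1\mu(x+X_T)}{\Theta(-r)}=\mathbb E(1-e^{\ell-x-M})^+\ge1-Ke^{-x}.$$
Equality holds exactly when $x\ge\ell$, and $D$ is continuous and strictly positive. This proves (i).

**Case (ii).** We use the notation of Section 3.4 and write $p=p_-$. Both $P$ and $G$ have positive densities, so Definition 3.1(a) holds.

Divide all functions by $e^{px}$. Then $P_t$ becomes the semigroup of a Brownian motion with drift $-\nu$, and $g$ becomes $g_0^+$, where $g_0(x)=e^{-px}-Ke^{-(p+1)x}$. The potential density gives
$$G(\nu h')(x)=\mathbb E h(x+M),\qquad M\sim\mathrm{Exp}(p_+-p_-),$$
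for every nondecreasing, absolutely continuous $h$ that vanishes near $-\infty$.

The Wiener–Hopf factorization of the random walk $(X_{n\delta})$ reads $I-P=(I-L^+)(I-L^-)$. Here $L^\pm$ average over the ascending and descending ladder heights, and $L^+$ has mass $|L^+|<1$. Define
$$\mathcal Mf(x)=\mathbb E[(I-L^+)f(x+M)].$$
This operator multiplies $e^{-px}$ and $e^{-(p+1)x}$ by positive constants. Hence there are $\ell$ and $A_0>0$ such that $\mathcal MH=g_0$, where
$$H(x)=A_0j(x-\ell),\qquad j(y)=e^{-py}-e^{-(p+1)y}.$$

Let $U$ be the renewal measure of the absolute descending ladder heights, including its unit atom at $0$. Put $h(x)=\int H^+(x-u)U(du)$ and $\mu_0=\nu h'$. Then $(I-L^-)h=H^+$, and for $y\ge0$,
$$\mu_0(\ell+y)=\nu A_0J(y),\qquad J(y)=\int_{[0,y]}j'(y-u)U(du).$$

We claim that $e^{py}J(y)$ lies between two positive constants when $\delta$ is small. We use the uniform renewal theorem of Siegmund [20] and Chang [9]. For Gaussian walks with unit variance and sufficiently small nonnegative drift, it states that the ladder height renewal function equals
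$$y/m_1+m_2/(2m_1^2)+O(e^{-\gamma y}),$$
uniformly in the drift. Here $m_1,m_2$ are the first two ladder height moments, which stay between positive constants. After reflection and scaling by $\sigma\sqrt\delta$,
$$U[0,y]=y/\bar m+\varrho+\omega(y),\qquad\bar m\le C\sqrt\delta,\quad|\varrho|\le C,\quad|\omega(y)|\le Ce^{-\gamma y/\sqrt\delta},$$
with $C,\gamma$ independent of small $\delta$. Since $j(0)=0$ and $j'(0)=1$, integration by parts gives
$$J(y)=\frac{j(y)}{\bar m}+\varrho j'(y)+\omega(y)+\int_0^yj''(y-u)\omega(u)\,du=e^{-py}\Big(\frac{1-e^{-y}}{\bar m}+O(1)\Big),$$
uniformly for small $\delta$. Fix $y_0>0$ with $j'\ge\frac12$ on $[0,y_0]$. Then $J\ge\frac12$ on that interval. For $y\ge y_0$, the last bracket is at least $1$ when $\delta$ is small. This proves the claim.

It follows that $D=(I-P)G\mu_0$ is strictly positive and continuous, and
$$D=\mathcal MH^+=g_0+\mathcal MH^-.$$
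The negative part $H^-$ is nonincreasing, and it is positive exactly on $(-\infty,\ell)$. Thus $(1-|L^+|)H^-\le(I-L^+)H^-\le H^-$. So $\mathcal MH^-$ is positive on $(-\infty,\ell)$ and zero elsewhere. Returning to the original normalization, $\mu(x)=e^{px}\mu_0(x)$ has the required properties. ∎

### A.5 Proof of Proposition 3.3

Choose $t$ with $\bar F(t)e^{rt}>1$. Given $\delta>t$, the variable $\delta-t$ stochastically dominates $\delta$. Also, $P_uV_\infty$ is nonincreasing in $u$. Hence $D=(I-P)V_\infty$ satisfies
$$D\ge\mathbb E[P_tV_\infty-P_\delta V_\infty;\delta>t]\ge\bar F(t)P_tD\ge\bar F(t)P_tg.$$
The right side tends to $\bar F(t)e^{rt}>1$ as $x\to\infty$. On $\mathcal S_\infty$, however, $D=g\le1$. ∎

### A.6 Proof of Proposition 3.4

**Step 1: a lower bound for $\Gamma_k$.** By Lemma 3.1(b), there are $k_1$ and $\gamma_1>0$ such that $\rho_k=\gamma_1\underline f_{k+k_1}$ satisfies $\rho_k\le\mu$ for $k\ge0$, and $\rho_k\le P\rho_{k-1}$ for $k\ge1$.

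We claim that $\Gamma_k\ge G\rho_k$. This holds for $k=0$, since $\Gamma_0=G\mu$. If it holds for $k-1$, then
$$g+PV_{k-1}\le V_\infty-P\Gamma_{k-1}\le G(\mu-\rho_k).$$
The last function is excessive, so it dominates $V_k$. The claim follows.

Under $\mathbb P^{1+p_-}$, the process $X$ has finite negative mean, so its undershoots at first passage below a level are tight. For $L$ large, the expected time spent in an interval of length $L$ is therefore bounded below, uniformly over starting points above that interval.

Take $J=[b_k-A-1-L,\,b_k-A-1]$. For large $k$ we have $\rho_k\ge\gamma\mathbf 1_J$, and so
$$\Gamma_k(x)\ge\gamma\,\mathbb E_x^{1+p_-}\int_0^\infty e^{p_-(x-X_t)}\mathbf 1_J(X_t)\,dt\ge\gamma_2e^{p_-(x-b_k)},\qquad x\ge b_k.$$

**Step 2: the outer inclusion.** By (3.1), there is a fixed $n$ with $\Gamma_{k+n}(x)\le\frac12\gamma_2e^{p_-(x-b_k)}$. Lemma 2.1(c) gives $\Gamma_k\le n\Delta_k+\Gamma_{k+n}$. Hence
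$$\Delta_k(x)\ge\frac{\gamma_2}{2n}e^{p_-(x-b_k)},\qquad x\ge b_k.$$
Since $\Delta_k\le1$ on $\mathcal S_k$ and $\mathcal S_k\subset\mathcal S_\infty$, we obtain $\mathcal S_k\subset[\ell,b_k+C]$.

**Step 3: a criterion for exercise.** Let $\pi$ be the density of the kernel $P$ with respect to the kernel $G$. For $N>0$, split $P=P'+P''$, where $P''$ has density $\min(\pi,N)$. By dominated convergence and $\mathbb E e^{r\delta}<\infty$,
$$P'\mu(x)\le o(1)\min(1,e^{\lambda x})\quad\text{as }N\to\infty,\text{ uniformly in }x.\tag{A.3}$$
The function
$$G(P'\mu+N\Gamma_{k-1})-P\Gamma_{k-1}=P'V_{k-1}+(NG-P'')\Gamma_{k-1}$$
is excessive. Suppose that we find $\xi$, with $|\xi(x)|\le Ce^{\lambda x}$, such that
$$G\xi\ge0,\qquad\mu+\xi-P'\mu-N\Gamma_{k-1}\ge0.\tag{A.4}$$
Then $V_\infty-P\Gamma_{k-1}+G\xi$ is an excessive majorant of $g+PV_{k-1}$. The two functions agree wherever $x\ge\ell$ and $G\xi(x)=0$. All such points therefore belong to $\mathcal S_k$.

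**Step 4: the inner inclusion.** Let $\mathcal A$ be the generator of $X$ under $\mathbb P^{1+\lambda}$. For $\chi\in C_b^2$, Dynkin's formula gives
$$G\big(e^{\lambda\cdot}(q-\mathcal A)\chi\big)=e^{\lambda\cdot}\chi.$$
Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that:

* $\chi_1=1$ on $(-\infty,\ell+\varepsilon/2]$ and $\chi_1=0$ on $[\ell+\varepsilon,\infty)$;
* $\chi_2=0$ on $(-\infty,0]$ and $\chi_2=1$ on $[1,\infty)$.

The functions $(q-\mathcal A)\chi_i$ are bounded, and they are at least $q$ where $\chi_i=1$. With $z=b_k-x$, set $\xi=\xi_1+\xi_2$, where
$$\xi_1(x)=a_1e^{\lambda x}(q-\mathcal A)\chi_1(x),\qquad\xi_2(x)=a_2e^{-\lambda z}\big((q-\mathcal A)\chi_2\big)(L-z).$$
For $a_1,a_2>0$, the function $G\xi$ is nonnegative and vanishes on $[\ell+\varepsilon,b_k-L]$.

The Lévy measure under $\mathbb P^{1+\lambda}$ gives mass $O(e^{-\lambda x})$ to $(-\infty,-x]$. Hence $\xi_1\ge-Ca_1$. Choose $a_1$ small, and then $N$ large by (A.3), so that
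$$\mu+\xi_1-P'\mu\ge\gamma_3\min(1,e^{\lambda x})$$
for some $\gamma_3>0$.

Let $C_2$ be the constant in (3.1), and put $a_2=NC_2(1+L)/q$. Then $\xi_2-N\Gamma_{k-1}\ge0$ for $z\le L-1$. For $z>L-1$,
$$\xi_2-N\Gamma_{k-1}\ge-\big(Ca_2+NC_2(1+z)\big)e^{-\lambda z}\ge-\gamma_3,$$
provided $L$ is large. With $L$ fixed, both $e^{-\lambda x}\xi_2$ and $e^{-\lambda x}\Gamma_{k-1}$ tend to zero uniformly as $k\to\infty$. So also $\xi_2-N\Gamma_{k-1}\ge-\gamma_3e^{\lambda x}$ for large $k$. This proves (A.4).

Thus $[\ell+\varepsilon,b_k-L]\subset\mathcal S_k$ for large $k$, where $L$ may depend on $\varepsilon$. Taking the union with the interval obtained for $\varepsilon=1$ removes this dependence. ∎

### A.7 Proof of Theorem 3.2

In this proof $\delta$ is large, and constants do not depend on $\delta$.

**Step 1: the kernels.** The operators $P_t$, $G$ and $(I-P)G$ are convolutions with the functions
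$$n_t(d)=\frac{e^{rt-(d-wt)^2/(2\sigma^2t)}}{\sqrt{2\pi\sigma^2t}},\qquad G(d)=\frac{\min(e^{p_-d},e^{p_+d})}\nu,\qquad W(d)=\int_0^\delta n_t(d)\,dt.$$
Put $w'=(w+w_+)/2$, and fix $w''\in(w',w_+)$. We need four estimates.

(W1) For $d$ in a fixed bounded set, $G(d)-W(d)=\int_\delta^\infty n_t(d)\,dt\asymp\delta^{-1/2}e^{-\bar q\delta}$.

(W2) For each $M$ there is $L_M$ such that $W\ge M$ on $[L_M,w''\delta]$ for all large $\delta$. To see this, integrate over the unit time interval ending at $\min(d/w,\delta)$. This gives $W(d)\ge\gamma d^{-1/2}e^{\gamma d}$ for large $d\le w''\delta$.

(W3) On $[w'\delta,\infty)$ we have $(\log W)'\le-\lambda/2$. Indeed, $\partial_d\log n_t(d)=-(d-wt)/(\sigma^2t)\le-\lambda/2$ there, for all $t\le\delta$.

(W4) The equation $W(d)=1$ has a unique root $d_\delta>w'\delta$, and
$$d_\delta=w_+\delta-\frac{\log\delta}{2\lambda}+O(1).$$
Indeed, for $d\in[w'\delta,w_+\delta]$, the exponent in $n_t(d)$ has $t$-derivative at least $r$ on $(0,\delta]$, and this derivative is bounded on $[\delta-1,\delta]$. Hence, in this range,
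$$W(w_+\delta-y)\asymp n_\delta(w_+\delta-y)\asymp\delta^{-1/2}e^{\lambda y-y^2/(2\sigma^2\delta)}.$$

By the Riesz decomposition for Brownian motion, $V_\infty=G*\mu$ and $V_k=G*\mu_k$, for measures supported on $\mathcal S_\infty$ and $\mathcal S_k$ respectively. There is no harmonic part, because $e^{(p_\pm-\lambda)x}$ are unbounded. Since $\Gamma_k$ is excessive, $\mu_k\le\mu$.

We have $W*\mu\ge g$, with equality exactly on $\mathcal S_\infty$. As $W>0$, this gives $\mathcal S_\infty\subset(\log K,\infty)$. Evaluating at a point of the support of $\mu$ in $[y,y+1]$, if there is one, also gives $\mu[y,y+1]\le C$ for all $y$.

**Step 2: the bands.** Choose $L_0$ with $\max(e^{-L_0},e^{-\lambda L_0/2})\le\frac14$. Then choose $L_1>L_0$ so that, for every $y$,
$$\int_{(y+L_1,\infty)}G(y+L_0-u)\,\mu(du)\le\tfrac14.\tag{A.5}$$
We construct inductively points $y_n\ge\log K$ satisfying
$$\int_{(-\infty,y_n)}W(y_n+L_0-u)\,\mu(du)\le\tfrac14.\tag{A.6}$$
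The point $y_1=\log K$ satisfies (A.6).

Given $y_n$, we have $g(y_n+L_0)\ge\frac34$. So (A.5) and (A.6) imply
$$\mu[y_n,y_n+L_1]\ge\gamma_4:=\frac1{4G(L_0)}.$$
By (W2), there is $L_2\ge L_1$, independent of $n$ and $\delta$, such that
$$D_n(x):=\int_{(-\infty,y_n+L_2]}W(x-u)\,\mu(du)\ge2\quad\text{on }[y_n+L_2,\,y_n+w''\delta].$$
By (W3), $D_n$ has logarithmic derivative at most $-\lambda/2$ beyond $y_n+L_2+w'\delta$. Let $y_{n+1}$ be the unique point above $y_n+L_2$ at which $D_n=1$.

On $[y_n+L_2,y_{n+1})$ we have $W*\mu>1$, so this interval misses $\mathcal S_\infty$. Since $D_n(y_{n+1}+L_0)\le\frac14$, the point $y_{n+1}$ satisfies (A.6).

The bounds on $\mu$ and (W3) give
$$\gamma_4W(y_{n+1}-y_n)\le1\le CW(y_{n+1}-y_n-L_2).$$
Using (W3) again, $y_{n+1}-y_n=d_\delta+O(1)$. This proves (i), with bands $B_n=[y_n,y_n+L_2]$.

**Step 3: the upper bound on the speed.** Put $a_k(n)=\Delta_k(y_n)$ and $\mathcal S_0=\emptyset$. Stopping at the hitting time of $y$ gives
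$$\Delta_k(x)\ge\nu G(x-y)\Delta_k(y).\tag{A.7}$$
In particular, $\Delta_k\asymp a_k(n)$ on $B_n$. Since $\Delta_k\ge g-W*\mu_{k-1}$, inequalities (A.5) and (A.6) show that
$$\mathcal S_{k-1}\cap B_n=\emptyset\quad\Longrightarrow\quad\Delta_k(y_n+L_0)\ge\tfrac14.\tag{A.8}$$
If instead $x\in\mathcal S_{k-1}\cap B_n$, then Lemma 2.1(c) and (A.7) give, for every $j$,
$$\Delta_k(x)=P\Delta_{k-1}(x)\ge\nu(G-W)(x-y_j)\,a_{k-1}(j).$$
For $n\ge2$ take $j=n-1$, and note that $W(x-y_{n-1})\le1/\gamma_4$. For $n=1$ take $j=1$ and use (W1). Together with (A.8), this gives a constant $\gamma\in(0,1)$ such that $a_1(n)\ge\gamma$ for all $n$, and for $k,n\ge2$,
$$a_k(n)\ge\gamma\min\{1,e^{p_-d_\delta}a_{k-1}(n-1)\},\qquad a_k(1)\ge\gamma\min\{1,\delta^{-1/2}e^{-\bar q\delta}a_{k-1}(1)\}.$$
As $\gamma e^{p_-d_\delta}\ge1$, iteration yields
$$a_k(n)\ge\gamma\min\Big\{1,\ (\gamma e^{p_-d_\delta})^{n-1}(\gamma\delta^{-1/2}e^{-\bar q\delta})^{k-n}\Big\},\qquad n\le k.$$

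Let $n(k)\le k$ be the least $n$ for which the product is at least one. Then
$$\lim_{k\to\infty}\frac{n(k)}k=\frac{\bar q}{\bar q+p_-w_+}+O\Big(\frac{\log\delta}\delta\Big).$$
By (A.7), $\Delta_k>1$ above $y_{n(k)}+C$. Hence $u_k\le y_{n(k)}+C$. By (i) and (3.3), $\limsup_ku_k/k\le\hat w\delta+C\log\delta$.

**Step 4: the lower bound on the speed.** Put $p=p_-+\bar q/w_+=\bar q/\hat w$. Then $p_+-p\ge p-p_-$. Consider the excessive function
$$H(x)=\sum_{j\ge1}e^{py_j}G(x-y_j).$$
On $B_n$, the terms with $j\ne n$ sum to at most
$$Ce^{py_n}e^{-(p-p_-)d_\delta}\le\delta^Ce^{-\bar q\delta}e^{py_n}.$$
So $H\asymp e^{py_n}$ on $B_n$. The kernel of $PG$ is $G-W\le G$, and (W1) controls the term $j=n$. Therefore
$$PH\le\epsilon H\ \text{ on }\mathcal S_\infty,\qquad\epsilon:=\delta^Ce^{-\bar q\delta}<1.$$
By Lemma 2.1 and domination, induction gives $\Delta_k\le C\epsilon^{k-1}H$ everywhere.

Comparing this with (A.8), we see that $\mathcal S_{k-1}$ meets every band $B_n$ for which
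$$py_n<(k-1)(\bar q\delta-C\log\delta)-C.$$
The bands are disjoint and cover $\mathcal S_{k-1}$, so (ii) follows. We also obtain $\liminf_ku_k/k\ge\hat w\delta-C\log\delta$. Since $\hat w>w_-$, this exceeds $c=w_-\delta$ for large $\delta$. ∎
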